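\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{A smaller box of Kerdock's crayons:\\ Sketching with a few mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuchs, Gross, Krahmer, Kueng, and Mixon estimate a product $Ax$ by reading a few random columns of a sketch, which records the action of $A\in\mathbb{R}^{m\times n}$ on the $n/2+1$ mutually unbiased bases of the standard Kerdock set.
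We ask how many columns must be read when only a few of these bases are stored.
Unbiasedness gives $O(\sqrt{n})$ reads for two bases, and the known bounds do not improve until about $\sqrt{n}$ bases are stored.
In this paper, we show that any four bases require $\sqrt{n}/2$ reads, whereas five explicit bases require only $\sqrt{n}\exp(-\Theta(\sqrt{\log n}))$.
No bounded number of these bases saves a power of $n$, but for every $\delta>0$, an explicit choice of $O((\log n)^\delta)$ bases does.
Our main tool is an inverse theorem, derived from the polynomial Freiman--Ruzsa theorem, which determines the saving up to a fixed power from the ranks of the Kerdock forms on subspaces.
\end{abstract}

\section{Introduction}

A matrix that will be applied to many vectors is worth preprocessing.
Fuchs, Gross, Krahmer, Kueng, and Mixon~\cite{FGKKM} preprocess an arbitrary $A\in\mathbb{R}^{m\times n}$ by storing $Az$ for every $z$ in a union of $n/2+1$ mutually unbiased bases, obtained from a Kerdock set~\cite{CCKS}.
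To estimate $Ax$ entrywise to constant accuracy, they read $O(\log m)$ of these columns at random.
The choice of columns does not depend on $x$, so they can be fetched before $x$ arrives.
The price is storage: the sketch has $\Theta(n^2)$ columns, and the experiments in~\cite{FGKKM} stop at $n=4096$.

It is natural to store only $t$ of the bases.
As we will see, the number of reads is then controlled by how concentrated a vector can be in all $t$ bases at once.
For mutually unbiased bases, the uncertainty principle for a pair of bases leads to $O(\sqrt{n})$ reads, and a fourth-moment computation leads to $O(n/t)$ reads; see~\cite{WehnerW} for both inequalities in entropic form.
To our knowledge, nothing better than $O(\sqrt n)$ was known for any choice of $t\leq\sqrt{n}$ Kerdock bases.

This square-root bottleneck is familiar in quantum information theory.
Ballester and Wehner~\cite{BallesterW} found $\sqrt{n}+1$ complex mutually unbiased bases that force no more uncertainty than two.
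In prime dimensions, Ambainis~\cite{Ambainis} showed that every three of the standard bases are asymptotically no better than two (for some primes, under the generalized Riemann hypothesis), and likewise for particular larger collections.
His results leave open what a careful choice of four or more bases can do.
The bottleneck has been broken for the restricted isometry property of certain chirps~\cite{BDFKK}, but that property already fails at sparsity $2\sqrt{n}$ for a union of two Kerdock bases.

One can avoid the bottleneck by leaving the Kerdock bases.
The explicit constructions in~\cite{Indyk,GuruswamiLR,FawziHS} use unbiased bases to reach the square root and then use extractors or expanders to pass it.
Random rotations~\cite{Kashin} and randomized Hadamard transforms~\cite{CherapanamjeriN} spread every vector almost perfectly.
Alternatively, if the sample may depend on $x$, then one can draw the $j$th column of $A$ with probability $x_j^2$ and skip preprocessing altogether~\cite{ClarksonHW}.
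The algorithm below does not compete with these methods in speed.

In this paper, we determine how many of the Kerdock bases themselves it takes to pass the bottleneck.
The answer is five.
We also show that a bounded number can never pass it by a power of $n$, while a slowly growing number can.

\subsection{Our approach}

Select an even $k\geq4$, and put $n:=2^k$, $\kappa:=k-1$, $F:=\mathbb{F}_{2^\kappa}$, and $V:=F\times\mathbb{F}_2$.
We identify $\mathbb{R}^n$ with the space of real functions on $V$.
Subspaces of $V$ and $F$, and their dimensions, are always over $\mathbb{F}_2$.
Given an alternating bilinear form $B$ on $V$, the functions $Q\colon V\to\mathbb{F}_2$ that satisfy
\begin{equation}
\label{eq.polar}
Q(v+w)=Q(v)+Q(w)+B(v,w)
\end{equation}
form a coset of the linear forms, and the vectors $n^{-1/2}(-1)^Q$ form an orthonormal basis $\cU_B$.
Let $\cU_\infty$ denote the identity basis.
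A \textbf{quadratic family} is a collection of at least two of these bases in which $B+B'$ is nondegenerate for any two distinct forms $B,B'$ that appear.
Such bases are mutually unbiased.
The standard Kerdock set consists of the forms
\begin{equation}
\label{eq.kerdock}
B_s\big((x,\alpha),(y,\beta)\big)
:=\tr(s^2xy)+\tr(sx)\tr(sy)+\beta\tr(sx)+\alpha\tr(sy),
\qquad s\in F,
\end{equation}
where $\tr\colon F\to\mathbb{F}_2$ is the field trace.
We call $\cU_\infty$ and the bases $\cU_s:=\cU_{B_s}$ the \textbf{Kerdock bases}.
They form a quadratic family; see Section~3 of~\cite{FGKKM}.
For $T\subseteq F\cup\{\infty\}$, we write $\cF_T:=\{\cU_s:s\in T\}$.

Given a family $\cF$ of $t$ bases, let $Z$ denote the set of their $tn$ members, each scaled by $\sqrt{n}$.
The \textbf{sketch} of $A$ is $\{Az\}_{z\in Z}$.
An \textbf{estimator with $N$ reads} draws at most $N$ members of $Z$ from any joint distribution that does not depend on $A$ or $x$.
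It then outputs any (possibly randomized) function of $x$, these members, and the corresponding columns $Az$.
Let $N(\cF)$ denote the least $N$ for which some estimator, for all unit vectors $a,x\in\mathbb{R}^n$ and with $A=a^\top$, comes within $1/2$ of $a^\top x$ with probability at least $3/4$.
In this notation, \cite{FGKKM} shows that $N(\cF)=O(1)$ when $\cF$ contains every Kerdock basis.

\begin{problem}
Put $N(n,t):=\min\{N(\cF_T):2\leq|T|\leq t\}$.
How large must $t$ be to have $N(n,t)=o(\sqrt{n})$?
Does any fixed $t$ give $N(n,t)\leq n^{1/2-\Omega(1)}$?
\end{problem}

\begin{theorem}
\label{thm.main}
There are absolute constants $c,C>0$ such that the following hold for $n=2^k$ with $k\geq4$ even.
\begin{itemize}
\item[(a)]
If $2\leq t\leq4$, then $\frac12\sqrt{n}\leq N(n,t)\leq C\sqrt{n}$.
\item[(b)]
If $t\geq5$, then $N(n,t)\leq Ct^2\sqrt{n}\cdot2^{-(c/t)k^{1-1/(t-3)}}$.
\item[(c)]
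If $h\in\mathbb{N}$ and $t\geq3+hk^{1/h}$, then $N(n,t)\leq Ct^2n^{1/2-c/h}$.
\item[(d)]
For every $t\geq2$, it holds that $N(n,t)\geq\frac12\sqrt{n}\cdot2^{-4k^{1-9^{-t}}}$.
\end{itemize}
\end{theorem}

The bases in (b) and (c) are explicit.
For example, if $\xi$ generates $F$ as a field, then
\[
T=\{\infty,\,0,\,1,\,\xi,\,\xi^{\lceil\sqrt{\kappa}\rceil}\}
\qquad\text{satisfies}\qquad
N(\cF_T)=\sqrt{n}\cdot2^{-\Theta(\sqrt{k})}.
\]
For each fixed $t$, the exponent $1-1/(t-3)$ is exact for the bases we construct.
We do not prove that it is the best over all $T$, since the exponents in (b) and (d) differ.
Likewise, (c) and (d) only place the number of bases needed for a power saving between the orders $\log\log\log n$ and $(\log n)^\delta$.

To prove Theorem~\ref{thm.main}, we let $z$ be uniformly distributed over $Z$ and consider
\[
D(\cF):=\max_{f\neq0}\frac{\|f\|_2}{\mathbb{E}|z^\top f|},
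\]
which is the distortion, in the sense of~\cite{GuruswamiLR}, of the corresponding subspace of $\ell_1^{tn}$.
We then establish three facts:
\begin{itemize}
\item[(i)]
$O(D(\cF)^2)$ reads suffice,
\item[(ii)]
a vector that is $\sigma$-sparse in every basis of $\cF$ forces $n/(2\sigma)$ reads, and
\item[(iii)]
if $D(\cF)^2$ is not much smaller than $\sqrt{n}$, then (in suitable coordinates) the indicator function of some subspace of $V$ is nearly $\sqrt{n}$-sparse in every basis of $\cF$.
\end{itemize}
Together, these reduce the problem to linear algebra over $\mathbb{F}_2$: do the forms $B_s$ with $s\in T$ nearly vanish on a common subspace of dimension about $k/2$?
See Theorem~\ref{thm.char} for the precise statement, and Algorithm~\ref{alg.few} for the estimator behind (i).

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Quadratic family $\cF$, bound $D\geq D(\cF)$, $J,K\in\mathbb{N}$, matrix $A\in\mathbb{R}^{m\times n}$, stream of unit vectors $x\in\mathbb{R}^n$}
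\KwResult{Entrywise estimates $\hat\mu$ of the products $Ax$}

\medskip

\textit{Preprocessing step}\\
Compute $\{Az\}_{z\in Z}$ with one fast Walsh--Hadamard transform per row and basis

\medskip

\textit{Streaming step}\\
Put $r_0:=0$\\
For $j=1,\ldots,J$, put $w_j(z):=D\operatorname{sign}(z^\top r_{j-1})$ and $r_j:=r_{j-1}+x-\mathbb{E}[w_j(z)z]$\\
Put $w:=\frac{1}{J}\sum_{j\in[J]}w_j$\\
Draw $JK$ independent uniform members $z$ of $Z$, and form $w(z)Az$ for each\\
Output the entrywise median $\hat\mu$ of the means of $K$ batches of size $J$

\caption{Sketching with a few bases\label{alg.few}}
\end{algorithm}

To illustrate, take $m=n$ and $h=2$ in (c).
The sketch then has $O(n^2\sqrt{\log n})$ entries in place of $\Theta(n^3)$, it is still computed deterministically, and each product is estimated to constant accuracy in $n^{3/2-\Omega(1)}$ operations.

The results can also be read as uncertainty principles.
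By Lemma~\ref{lem.inverse} and Cauchy--Schwarz, every nonzero vector has $\sqrt{n}\cdot2^{\Omega(\sqrt{k})}$ nonzero coefficients in one of the five bases above.
In the other direction, the proof of (d) gives, for \emph{any} $t$ Kerdock bases, a unit vector whose squared coefficients have Shannon entropy at most $k/2+4k^{1-9^{-t}}$ bits in each of them.
For Kerdock bases, the phenomenon that Ambainis found for three bases therefore persists for every fixed number.

\subsection{Outline}

Section~\ref{sec.flat} proves (i) and (ii).
Section~\ref{sec.inverse} proves (iii) and treats four bases.
It also shows that five bases do save a power of $n$ if their forms need not come from the standard Kerdock set.
Section~\ref{sec.explicit} constructs the bases in Theorem~\ref{thm.main}(b) and (c).
We finish in Section~\ref{sec.tiles} by constructing the subspaces that give Theorem~\ref{thm.main}(d).

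\section{Flat representations and the median of means}
\label{sec.flat}

Since $\mathbb{E}zz^\top=I$, every $x$ has the representation $x=\mathbb{E}[(z^\top x)z]$, which is the one used in~\cite{FGKKM}.
With few bases, the weights $z^\top x$ can be too uneven.
We replace them by weights that are bounded by $D$.
Such representations go back to Kashin~\cite{Kashin} and to Lyubarskii and Vershynin~\cite{LyubarskiiV}, and the iteration in Algorithm~\ref{alg.few} is a version of herding~\cite{Welling}.

\begin{lemma}
\label{lem.upper}
Suppose $\cF$ has $t$ bases and the rows of $A$ have norm at most $1$.
Given $\gamma,\eta\in(0,1/2]$, run Algorithm~\ref{alg.few} with
\[
J=\lceil16D^2/\gamma^2\rceil,
\qquad
K=\lceil8\log(m/\eta)\rceil.
\]
Then for each unit vector $x$, it holds that $\|\hat\mu-Ax\|_\infty<\gamma$ with probability at least $1-\eta$, and the streaming step takes $O(D^2\gamma^{-2}(tn\log n+m\log(m/\eta)))$ operations.
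In particular, $N(\cF)=O(D(\cF)^2)$.
\end{lemma}

\begin{proof}
Put $x_j:=\mathbb{E}[w_j(z)z]$.
Every unit vector $v$ satisfies $\mathbb{E}|z^\top v|\leq1$, and so $D\geq1$ and $\|x_j\|_2\leq D$.
The definition of $D(\cF)$ gives
\[
\langle r_{j-1},x_j\rangle
=D\,\mathbb{E}|z^\top r_{j-1}|
\geq\|r_{j-1}\|_2
\geq\langle r_{j-1},x\rangle.
\]
Thus, $\|r_j\|_2^2\leq\|r_{j-1}\|_2^2+\|x-x_j\|_2^2\leq\|r_{j-1}\|_2^2+4D^2$.
It follows that $\tilde{x}:=\mathbb{E}[w(z)z]$ satisfies
\[
\|A\tilde{x}-Ax\|_\infty
\leq\|\tilde{x}-x\|_2
=\|r_J\|_2/J
\leq2D/\sqrt{J}
\leq\gamma/2.
\]
The random vector $w(z)Az$ has mean $A\tilde{x}$.
Since $|w|\leq D$, each of its entries has variance at most $D^2$.
By Chebyshev's inequality, an entry of a batch mean deviates by $\gamma/2$ or more with probability at most $1/4$.
By Hoeffding's inequality, at least half of the batches do so with probability at most $e^{-K/8}\leq\eta/m$.
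A union bound gives the error estimate.

For the runtime, each of the $J$ iterations uses at most $2t$ fast Walsh--Hadamard transforms, and each of the $JK$ samples costs $O(m)$.
The last claim is the case $m=1$, $\gamma=1/2$, $\eta=1/4$.
\end{proof}

This is the form of guarantee needed by the thresholding step of~\cite{FGKKM}, so that step can be appended without change.
Our lower bounds apply to every estimator, and they all come from the following:

\begin{lemma}
\label{lem.lower}
Suppose some unit vector $f$ has at most $\sigma$ nonzero coefficients in each basis of a quadratic family $\cF$.
Then $N(\cF)\geq n/(2\sigma)$.
\end{lemma}

\begin{proof}
Draw $p\in V$ and a linear form $\ell$ on $V$ uniformly, and put $x(v):=(-1)^{\ell(v)}f(v+p)$.
By~\eqref{eq.polar}, translations and modulations permute the members of each basis up to sign.
This action is transitive on each basis.
Thus, $\mathbb{P}\{z^\top x\neq0\}\leq\sigma/n$ for each fixed $z\in Z$.

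Now put $a:=\pm x$ with an independent uniform sign.
With probability at least $1-N\sigma/n$, an estimator with $N$ reads sees only zeros.
On this event, its output is independent of the sign, and so it misses $a^\top x=\pm1$ by more than $1/2$ with conditional probability at least $1/2$.
The definition of $N(\cF)$ then forces $\frac12(1-N(\cF)\sigma/n)\leq\frac14$.
\end{proof}

\section{Concentrated vectors and isotropic subspaces}
\label{sec.inverse}

Fix coordinates on $V$, and let $\hat{f}$ denote the orthogonal Walsh--Hadamard transform of $f$.
Its entries are the coefficients of $f$ in $\cU_0$.
We say a quadratic family is \textbf{normalized} if it contains $\cU_\infty$ and $\cU_0$.
We need two standard facts about quadratic forms, whose short proofs appear at the end of this section.

\begin{proposition}
\label{prop.gauss}
The following hold.
\begin{itemize}
\item[(a)]
Every quadratic family is mapped to a normalized one by some orthogonal transformation, up to the signs of the basis vectors.
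\item[(b)]
Put $\phi:=(-1)^\ell\mathbf{1}_{p+W}$, where $W$ is a subspace of $V$, $p\in V$, and $\ell$ is a linear form.
Then $\phi$ has exactly $2^{k-\dim W+\rank(B|_W)}$ nonzero coefficients in $\cU_B$, and they all have the same magnitude.
\end{itemize}
\end{proposition}

The transformation in (a) changes neither $N(\cF)$ nor $D(\cF)$.
For a normalized family $\cF$, we define its \textbf{excess} by
\begin{equation}
\label{eq.excess}
g(\cF):=\min_{W}\ \max\Big\{\dim W-\frac k2,\ \ \frac k2-\dim W+\max_{B:\,\cU_B\in\cF}\rank(B|_W)\Big\},
\end{equation}
where $W$ ranges over the subspaces of $V$.
Note that $g(\cF)\geq0$.
By (b), $2^{g(\cF)}\sqrt{n}$ is the least $\sigma$ for which some vector of the form $\phi$ is $\sigma$-sparse in every basis of $\cF$.

We will show that no other vector is much more concentrated than these.
The proof requires the following result from additive combinatorics.

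\begin{proposition}
\label{prop.pfr}
There is an absolute constant $C_0$ with the following property.
Suppose $L\geq2$, and suppose a nonempty set $S\subseteq V$ contains at least $|S|^3/L$ quadruples that sum to zero.
Then there is a subspace $W$ with $|W|\leq|S|$ such that some coset of $W$ contains at least $L^{-C_0}|S|$ members of $S$.
\end{proposition}

This combines two published theorems.
The Balog--Szemer\'edi--Gowers theorem (Section~2.5 of~\cite{TaoV}) provides $S'\subseteq S$ with $|S'|\geq L^{-O(1)}|S|$ and $|S'+S'|\leq L^{O(1)}|S'|$.
The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT} states that a nonempty $S'\subseteq\mathbb{F}_2^k$ with $|S'+S'|\leq M|S'|$ is covered by at most $2M^{12}$ cosets of a subspace of size at most $|S'|$.

Modulated cosets are the classical extremizers of the uncertainty principle~\cite{DonohoS}.
Passing from near-extremizers to additive structure is also a known strategy; see~\cite{CharalambidesC}, and see~\cite{ArunachalamD,BaoDH} for the use of these two theorems in stabilizer testing.
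The additional observation below is that the coset found from two bases is automatically sparse in all of the others.
As a result, the loss does not depend on the number of bases.
We write $\|f\|_\cU:=\sum_{u\in\cU}|\langle f,u\rangle|$.

\begin{lemma}
\label{lem.inverse}
There is an absolute constant $C_1$ with the following property.
If $\cF$ is normalized and some unit vector $f$ satisfies $\|f\|_\cU\leq\Lambda n^{1/4}$ for every $\cU\in\cF$, then
\[
2^{g(\cF)}\leq(2\Lambda)^{C_1}.
\]
\end{lemma}

\begin{proof}
We have $\|f\|_\infty\leq n^{-1/2}\|\hat{f}\|_1\leq\Lambda n^{-1/4}$, and so $1\leq\|f\|_1\|f\|_\infty\leq\Lambda^2$.
Put
\[
S:=\{v\in V:|f(v)|\geq n^{-1/4}/(2\Lambda)\},
\qquad
f_S:=f\mathbf{1}_S.
\]
Then $\|f-f_S\|_2^2\leq\|f\|_1\cdot n^{-1/4}/(2\Lambda)\leq1/2$, and so $\|f_S\|_2^2\geq1/2$.
The bounds on $\|f\|_\infty$ and $\|f\|_1$ now give
\[
\frac{\sqrt{n}}{2\Lambda^2}\leq|S|\leq2\Lambda^2\sqrt{n}.
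\]
Next, two applications of H\"older's inequality give
\[
\tfrac12
\leq\langle\widehat{f_S},\hat{f}\rangle
\leq\|\widehat{f_S}\|_4\|\hat{f}\|_{4/3}
\leq\|\widehat{f_S}\|_4\|\hat{f}\|_1^{1/2}\|\hat{f}\|_2^{1/2}
\leq\|\widehat{f_S}\|_4\,\Lambda^{1/2}n^{1/8}.
\]
If $\mathcal{E}$ denotes the number of quadruples in $S$ that sum to zero, it follows that
\[
\frac{1}{16\Lambda^2\sqrt{n}}
\leq\|\widehat{f_S}\|_4^4
=\frac1n\sum_{v_1+v_2+v_3+v_4=0}\ \prod_{i=1}^4f_S(v_i)
\leq\frac{\Lambda^4\mathcal{E}}{n^2}.
\]
Thus, $\mathcal{E}\geq n^{3/2}/(16\Lambda^6)\geq|S|^3/(2\Lambda)^{12}$.
Proposition~\ref{prop.pfr} provides a coset $P=p+W$ with $|W|\leq2\Lambda^2\sqrt{n}$ for which $f_P:=f\mathbf{1}_P$ satisfies
\[
\|f_P\|_2^2
\geq\frac{|S\cap P|}{4\Lambda^2\sqrt{n}}
\geq(2\Lambda)^{-12C_0-4}
=:\delta.
\]
Since $\|f_P\|_2^2=\langle\widehat{f_P},\hat{f}\rangle\leq\|\widehat{f_P}\|_\infty\Lambda n^{1/4}$, there is a linear form $\ell$ such that $\phi:=(-1)^\ell\mathbf{1}_P$ satisfies $|\langle f,\phi\rangle|\geq\delta n^{1/4}/\Lambda$.

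Now take any $\cU\in\cF$.
Expanding the inner product in this basis gives
\[
\frac{\delta n^{1/4}}{\Lambda}
\leq|\langle f,\phi\rangle|
\leq\Lambda n^{1/4}\max_{u\in\cU}|\langle\phi,u\rangle|.
\]
So some coefficient of $\phi$ in $\cU$ has magnitude at least $\delta/\Lambda^2$.
The same then holds for every nonzero coefficient, by Proposition~\ref{prop.gauss}(b), or trivially if $\cU=\cU_\infty$.
Since $\|\phi\|_2^2=|W|$, the number of nonzero coefficients is at most
\[
|W|\Lambda^4/\delta^2
\leq(2\Lambda)^{24C_0+14}\sqrt{n}.
\qedhere
\]
\end{proof}

We can now estimate the number of reads for every normalized family in terms of its excess.

\begin{theorem}
\label{thm.char}
There are absolute constants $c,C>0$ such that every normalized family $\cF$ of $t$ bases satisfies
\[
\tfrac12\sqrt{n}\cdot2^{-g(\cF)}
\leq N(\cF)
\leq Ct^2\sqrt{n}\cdot2^{-c\,g(\cF)}.
\]
The upper bound also holds for $D(\cF)^2$.
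\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem.lower} with $\sigma=2^{g(\cF)}\sqrt{n}$.
For the upper bound, take any unit vector $f$ and put $\Lambda:=n^{-1/4}\max_{\cU\in\cF}\|f\|_\cU$.
By Lemma~\ref{lem.inverse},
\[
\mathbb{E}|z^\top f|
=\frac{1}{t\sqrt{n}}\sum_{\cU\in\cF}\|f\|_\cU
\geq\frac{\Lambda}{tn^{1/4}}
\geq\frac{2^{g(\cF)/C_1}}{2tn^{1/4}}.
\]
Thus, $D(\cF)^2\leq4t^2\sqrt{n}\cdot2^{-2g(\cF)/C_1}$, and Lemma~\ref{lem.upper} completes the proof.
\end{proof}

As a first application, we combine this with two known facts about alternating forms.
Any two of them vanish on a common subspace of half dimension, while three random ones are far from doing so; see~\cite{BuhlerGH} and the counting argument of Ol'shanskii~\cite{Olshanskii}.
We include proofs in the form we need.
Part (a) implies Theorem~\ref{thm.main}(a).

\begin{proposition}
\label{prop.fourfive}
The following hold.
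\begin{itemize}
\item[(a)]
Every quadratic family of at most four bases satisfies $\frac12\sqrt{n}\leq N(\cF)=O(\sqrt{n})$.
\item[(b)]
For all large even $k$, some quadratic family of five bases satisfies $N(\cF)\leq n^{1/2-\Omega(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), we may assume $\cF$ is normalized.
Its forms then lie among $0,B,B'$ for some alternating forms $B,B'$ with $B$ nondegenerate.
Define the linear map $R$ by $B'(v,w)=B(v,Rw)$.
Both forms are symmetric, so $R$ is self-adjoint for $B$.
Hence, $B(R^iv,R^jv)$ equals $B(u,u)$ or $B'(u,u)$ for $u=R^{\lfloor(i+j)/2\rfloor}v$, and so it vanishes.

Let $W$ be maximal among the $R$-invariant subspaces on which $B$ vanishes.
Its $B$-orthogonal complement $W^\perp$ is also $R$-invariant.
For any $v\in W^\perp$, the form $B$ then vanishes on the invariant subspace $W+\operatorname{span}\{R^iv:i\geq0\}$, and so $v\in W$.
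Thus, $\dim W=k/2$, and $B'$ also vanishes on $W$.
This gives $g(\cF)=0$, and Theorem~\ref{thm.char} applies.

For (b), draw three alternating forms independently and uniformly, and adjoin their bases to $\cU_\infty$ and $\cU_0$.
The result is a quadratic family precisely when a product of six determinants is nonzero.
This product has degree at most $6k$, and it is nonzero for three distinct nonzero Kerdock forms.
By the minimum distance of the Reed--Muller code, it is nonzero with probability at least $2^{-6k}$.

If the excess is at most $k/100$, then all three forms have rank at most $k/50$ on some subspace of dimension $d:=\lceil0.49k\rceil\leq k/2$.
There are at most $4\cdot2^{k^2/4}$ subspaces of this dimension, and at most $2^{k^2/50}$ matrices of size $d\times d$ have such a rank.
This event therefore has probability at most
\[
4\cdot2^{k^2/4}\Big(2^{k^2/50-\binom d2}\Big)^3
\leq2^{-k^2/20+O(k)},
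\]
which is less than $2^{-6k}$ for large $k$.
So some quadratic family of five bases has excess greater than $k/100$, and Theorem~\ref{thm.char} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.gauss}]
We start with (b).
For $u\in\cU_B$, equation~\eqref{eq.polar} gives $\langle\phi,u\rangle=\pm n^{-1/2}\sum_{w\in W}(-1)^{Q(w)}$ for some $Q$ that satisfies~\eqref{eq.polar}.
Let $W_0$ denote the radical of $B|_W$.
Then
\[
\Big(\sum_{w\in W}(-1)^{Q(w)}\Big)^2
=\sum_{v\in W}(-1)^{Q(v)}\sum_{w\in W}(-1)^{B(v,w)}
=|W|\sum_{v\in W_0}(-1)^{Q(v)}.
\]
Since $Q$ is linear on $W_0$, this equals $0$ or $|W||W_0|$.
By Parseval's identity, the number of nonzero coefficients is $n/|W_0|$, as claimed.

For (a), suppose $\cU_B\in\cF$ and $Q$ satisfies~\eqref{eq.polar}.
Multiplication by $(-1)^Q$ fixes $\cU_\infty$ up to signs and sends each $\cU_{B'}$ to $\cU_{B+B'}$.
So we may assume $\cU_0\in\cF$.
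If $\cU_\infty\notin\cF$, apply the Walsh--Hadamard transform, which sends $\cU_0$ to $\cU_\infty$.
Every other form in the family has an invertible matrix $M$, and each corresponding $Q$ satisfies
\[
\sum_{v\in V}(-1)^{Q(v)+w^\top v}
=(-1)^{Q(M^{-1}w)}\sum_{v\in V}(-1)^{Q(v)}
=\pm\sqrt{n}\,(-1)^{Q(M^{-1}w)},
\]
with a sign that does not depend on $w$.
The transform therefore replaces $M$ by $M^{-1}$.
Since $M^{-1}+M'^{-1}=M^{-1}(M+M')M'^{-1}$, we obtain a quadratic family that contains $\cU_\infty$.
One more multiplication normalizes it.
\end{proof}

\section{Fewer reads with powers of a field generator}
\label{sec.explicit}

We now look for Kerdock bases with large excess.
Given a subspace $U$ of $F$ and a nonzero $r\in F$, put
\[
\partial_U(r):=\dim(U+rU)-\dim U.
\]
Since $U+rr'U\subseteq(U+rU)+r(U+r'U)$, we have
\begin{equation}
\label{eq.subadd}
\partial_U(rr')\leq\partial_U(r)+\partial_U(r').
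\end{equation}
The next lemma shows that small excess produces a subspace that is almost invariant under multiplication.

\begin{lemma}
\label{lem.invariant}
Suppose $\{\infty,0,1\}\subseteq T$, and put $g:=g(\cF_T)$.
Then there is a subspace $U$ of $F$ such that $|\dim U-\kappa/2|\leq g+1/2$ and $\partial_U(s^2)\leq6g+3$ for every $s\in T\setminus\{0,\infty\}$.
\end{lemma}

\begin{proof}
Let $W$ attain the minimum in~\eqref{eq.excess}.
Then $|\dim W-k/2|\leq g$, and $\rank(B_s|_W)\leq2g$ for every $s\in T\cap F$.
Put $U:=\{x\in F:(x,0)\in W\}$.
Its dimension is $\dim W$ or $\dim W-1$, which gives the first claim.

Let $U^\perp$ denote the orthogonal complement of $U$ for the nondegenerate form $\tr(xy)$.
By~\eqref{eq.kerdock}, the form $\tr(s^2xy)$ has rank at most $2g+1$ on $U$.
For nonzero $s$, this means
\[
\dim(s^2U\cap U^\perp)\geq\dim U-(2g+1).
\]
This holds in particular for $s=1$.
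Meanwhile, $\dim U^\perp=\kappa-\dim U\leq\dim U+(2g+1)$.
Thus, the subspaces $U\cap U^\perp$ and $s^2U\cap U^\perp$ of $U^\perp$ intersect in dimension at least $\dim U-3(2g+1)$.
Since $\partial_U(s^2)=\dim U-\dim(U\cap s^2U)$, the result follows.
\end{proof}

A subspace that is almost invariant under a whole group is close to an invariant one~\cite{KazhdanP}.
We need a linear bound of this kind for a short geometric progression.
Compare Dvir and Shpilka~\cite{DvirS}, who expand subspaces using shifts of coordinates.
The proof, given at the end of this section, uses the nesting of minimizers of submodular functions~\cite{Topkis}.

\begin{proposition}
\label{prop.expand}
Suppose $F=\mathbb{F}_2(\theta)$, and let $U$ be a subspace of $F$ with $\kappa/4\leq\dim U\leq3\kappa/4$.
Then
\[
\max_{0\leq i<\kappa}\partial_U(\theta^i)\geq\frac{\kappa-3}{32}.
\]
\end{proposition}

\begin{theorem}
\label{thm.explicit}
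Suppose $F=\mathbb{F}_2(\xi)$.
Let $E$ be a finite set of positive integers such that each of $1,\ldots,\kappa-1$ is a sum of at most $h$ members of $E$, with repetition allowed.
Then $T:=\{\infty,0,1\}\cup\{\xi^e:e\in E\}$ satisfies
\[
\frac{k}{192h}-1
\leq g(\cF_T)
\leq\frac{\max E}{2}+1.
\]
\end{theorem}

\begin{proof}
Put $g:=g(\cF_T)$ and $\theta:=\xi^2$, which also generates $F$.
The lower bound is immediate if $g+1/2>\kappa/4$.
Otherwise, the subspace $U$ from Lemma~\ref{lem.invariant} satisfies the hypothesis of Proposition~\ref{prop.expand}.
By~\eqref{eq.subadd}, we have $\partial_U(\theta^i)\leq h(6g+3)$ for every $0\leq i<\kappa$.
Thus, $h(6g+3)\geq(k-4)/32$, which implies the lower bound.

For the upper bound, we first record a consequence of~\eqref{eq.kerdock} and the identity $\tr(sx)=\tr(s^2x^2)$:
\begin{equation}
\label{eq.vanish}
\tr(s^2xy)=0\ \text{ for all }x,y\in U
\qquad\Longrightarrow\qquad
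B_s\text{ vanishes on }U\times\{0\}.
\end{equation}
Since squaring is $\mathbb{F}_2$-linear, there is a nonzero $w\in F$ with $\tr(w^2\theta^i)=0$ for $0\leq i\leq\kappa-2$.
Put $d:=\lfloor(\kappa-\max E)/2\rfloor$ and $U:=\operatorname{span}\{w\theta^i:0\leq i<d\}$.
Since $2(d-1)+\max E\leq\kappa-2$, implication~\eqref{eq.vanish} applies to every $s\in T\cap F$.
Taking $W=U\times\{0\}$ in~\eqref{eq.excess} gives $g\leq k/2-d\leq\max E/2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b) and (c)]
For (b), put $\tau:=t-3$, $b:=\lceil\kappa^{1/\tau}\rceil$, and $E:=\{1,b,\ldots,b^{\tau-1}\}$.
Expanding in base $b$ shows that we may take $h=\tau(b-1)\leq tk^{1/\tau}$.
For (c), put $b:=\lceil\kappa^{1/h}\rceil$ and $E:=\{ab^j:1\leq a<b,\ 0\leq j<h\}$, which has at most $hk^{1/h}$ members.
Every positive integer below $\kappa$ is a sum of at most $h$ of them.
In both cases, Theorems~\ref{thm.explicit} and~\ref{thm.char} give the result.
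\end{proof}

For fixed $t\geq5$, the set used in (b) has $\max E=O(k^{1-1/(t-3)})$.
The two bounds in Theorem~\ref{thm.explicit} then agree up to a constant factor, and so these bases satisfy
\[
N(\cF_T)=\sqrt{n}\cdot2^{-\Theta(k^{1-1/(t-3)})}.
\]

\begin{proof}[Proof of Proposition~\ref{prop.expand}]
Let $\beta$ denote the maximum in question.
We may assume $\beta<\kappa/16$.
Put $d:=\dim U$ and $U_i:=\theta^iU$.
For each $\lambda\in[\kappa/4,3\kappa/4]$, select a subspace $X_\lambda$ of $F$ that minimizes
\[
\Phi_\lambda(X):=\sum_{i=0}^{\kappa-1}\dim(X+U_i)-\lambda\dim X.
\]
We will establish two claims:
\begin{itemize}
\item[(i)]
$|\dim X_\lambda-d|\leq4\beta$, and
\item[(ii)]
$X_\lambda+\theta X_\lambda\subseteq X_{\lambda+2}$ whenever $\lambda+2\leq3\kappa/4$.
\end{itemize}
By (i), $X_\lambda$ is neither $\{0\}$ nor $F$, and these are the only subspaces that are invariant under $\theta$.
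By (ii), $\dim X_\lambda$ therefore increases strictly along $\lambda=\kappa/4+2j$ for $0\leq j\leq\lfloor\kappa/4\rfloor$.
Another application of (i) gives $8\beta\geq\lfloor\kappa/4\rfloor\geq(\kappa-3)/4$, as desired.

For (i), we have $\Phi_\lambda(U)\leq(\kappa-\lambda)d+\kappa\beta$, whereas every subspace $X$ satisfies
\[
\Phi_\lambda(X)
\geq\kappa\max\{d,\dim X\}-\lambda\dim X
\geq(\kappa-\lambda)d+\frac\kappa4|\dim X-d|.
\]

For (ii), fix $j\in\{0,1\}$, and put $X:=\theta^jX_\lambda$, $Y:=X_{\lambda+2}$, and
\[
r:=\dim X-\dim(X\cap Y),
\qquad
e_i:=\dim(X+U_i)-\dim((X\cap Y)+U_i).
\]
Note that $0\leq e_i\leq r$.
The subspace $X$ minimizes the variant of $\Phi_\lambda$ in which $i$ runs from $j$ to $\kappa-1+j$.
Comparing $X$ with $X\cap Y$ gives $\sum_{i=j}^{\kappa-1+j}e_i\leq\lambda r$.
Next, $(X+U_i)/((X\cap Y)+U_i)$ maps onto $(X+Y+U_i)/(Y+U_i)$.
Comparing $Y$ with $X+Y$ in $\Phi_{\lambda+2}$ therefore gives
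\[
(\lambda+2)r
\leq\sum_{i=0}^{\kappa-1}\Big(\dim(X+Y+U_i)-\dim(Y+U_i)\Big)
\leq\sum_{i=0}^{\kappa-1}e_i
\leq\lambda r+r.
\]
Thus, $r=0$, that is, $X\subseteq Y$.
\end{proof}

\section{Isotropic subspaces for arbitrary Kerdock bases}
\label{sec.tiles}

Unlike the random forms in Proposition~\ref{prop.fourfive}(b), the Kerdock forms come from commuting linear maps, namely, multiplications in $F$.
We use this to show that any fixed number of them vanish on a common subspace of nearly half dimension.

\begin{proposition}
\label{prop.isotropic}
Given $r_1,\ldots,r_t\in F$, there is a subspace $U$ of $F$ with
\[
\frac\kappa2-3\kappa^{1-9^{-t}}\leq\dim U\leq\frac\kappa2
\]
such that $\tr(r_jxy)=0$ for all $x,y\in U$ and $j\in[t]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.main}(d)]
Suppose $|T|\leq t$, and put $T':=T\cup\{0,\infty\}$.
Apply Proposition~\ref{prop.isotropic} to a list that contains $s^2$ for every $s\in T\cap F$.
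By~\eqref{eq.vanish}, every form in $\cF_{T'}$ vanishes on $U\times\{0\}$, and so
\[
g(\cF_{T'})\leq k/2-\dim U\leq4k^{1-9^{-t}}.
\]
An estimator is free to ignore bases, so $N(\cF_T)\geq N(\cF_{T'})$.
The result now follows from Theorem~\ref{thm.char}.
\end{proof}

We build $U$ greedily from almost invariant pieces of decreasing size, in the spirit of the quasi-tilings of Ornstein and Weiss~\cite{OrnsteinW}.
Let $\cP_h\subseteq F$ denote the span of the monomials of degree at most $h$ in $r_1,\ldots,r_t$, and put $H(h):=\dim\cP_h$.
A \textbf{tile of level $h$} is a subspace $w\cP_h$ with $w\neq0$.
We say a subspace $X$ of $F$ is \textbf{isotropic} if $\tr(xy)=0$ for all $x,y\in X$, in which case $\dim X\leq\kappa/2$.
We write $X\cP_h$ for the span of the products $xp$ with $x\in X$ and $p\in\cP_h$.

The first lemma is a standard growth estimate for Hilbert functions.
It holds whatever algebraic relations the $r_j$ satisfy.

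\begin{lemma}
\label{lem.growth}
For all integers $h\geq1$ and $h'\geq0$,
\[
H(h)-H(h-1)\leq\frac th\,H(h-1),
\qquad
H(h+h')\leq\Big(1+\frac{h'}{h}\Big)^tH(h).
\]
\end{lemma}

\begin{proof}
Order the exponents $\alpha\in\mathbb{Z}_{\geq0}^t$ by degree and then lexicographically.
Call $\alpha$ standard if $r^\alpha$ is not in the span of the earlier monomials.
Then $H(h)$ counts the standard exponents of degree at most $h$.
Multiplying a linear relation by $r_j$ shows that if $\alpha$ is not standard, then neither is $\alpha+e_j$.

There are $h(H(h)-H(h-1))$ triples $(\alpha,j,i)$ in which $\alpha$ is standard of degree $h$ and $1\leq i\leq\alpha_j$.
Such a triple is determined by the pair $(\alpha-ie_j,j)$, whose first entry is standard of degree less than $h$.
This gives the first inequality.
It implies $H(h+1)\leq(1+1/h)^tH(h)$, and the second inequality follows by telescoping.
\end{proof}

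\begin{lemma}
\label{lem.tile}
Suppose $X$ is isotropic and
\begin{equation}
\label{eq.room}
\kappa-2\dim X
\geq\big(\dim X\cP_h-\dim X\big)+2H(2h).
\end{equation}
Then there is a tile $w\cP_h$ such that $X\cap w\cP_h=\{0\}$ and $X+w\cP_h$ is isotropic.
\end{lemma}

\begin{proof}
The sum is isotropic provided $\tr(wy)=0$ for all $y\in X\cP_h$ and $\tr(w^2p)=0$ for all $p\in\cP_{2h}$.
Both conditions are $\mathbb{F}_2$-linear in $w$.
By~\eqref{eq.room}, their solutions form a subspace of dimension at least
\[
\kappa-\dim X\cP_h-H(2h)\geq\dim X+H(h).
\]
Meanwhile, the union of the subspaces $p^{-1}X$ over nonzero $p\in\cP_h$ has fewer than $2^{\dim X+H(h)}$ members.
Any solution $w$ outside this union has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.isotropic}]
Put
\[
L:=8t,
\qquad
q:=1-2^{-t-1},
\qquad
I:=\max\Big\{0,\Big\lfloor\frac{\log_L\kappa}{t}\Big\rfloor-2\Big\}.
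\]
Since $q\geq3/4$, we have
\begin{equation}
\label{eq.series}
t\sum_{j\geq1}(qL)^{-j}\leq\frac{t}{6t-1}\leq\frac15.
\end{equation}
Start with $X=\{0\}$ and perform $I$ rounds.
In round $i$, use Lemma~\ref{lem.tile} to add tiles of level $h_i:=L^{I+1-i}$ to $X$ until~\eqref{eq.room} fails for $h=h_i$.
Let $v_i$ denote the dimension added in round $i$, and let $\rho_i\geq0$ denote the value of $\kappa-2\dim X$ after this round.
Then $\rho_0=\kappa$ and $2v_i=\rho_{i-1}-\rho_i$.

We claim that $\rho_i\leq\kappa q^i$ for every $0\leq i\leq I$.
Suppose to the contrary that $i\geq1$ is the first index for which this fails.
Then
\[
2v_i<\kappa q^{i-1}(1-q),
\qquad
2v_{i-j}\leq\kappa q^{i-j-1}\quad(1\leq j<i).
\]
Multiplying a tile of level $h$ by $\cP_{h_i}$ gives a tile of level $h+h_i$, and $X$ is the direct sum of its tiles.
The failure of~\eqref{eq.room} at the end of round $i$ and Lemma~\ref{lem.growth} therefore imply
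\[
\rho_i
<2^tv_i+\sum_{j=1}^{i-1}\big((1+L^{-j})^t-1\big)v_{i-j}+2H(2h_i).
\]
The first term is at most $\kappa q^{i-1}/4$ by our choice of $q$.
Since $(1+L^{-j})^t-1\leq2tL^{-j}$, the second term is at most $\kappa q^{i-1}/5$ by~\eqref{eq.series}.
For the third term, $I\geq1$ implies $L^{(I+2)t}\leq\kappa$, and so
\[
2H(2h_i)
\leq2(3h_i)^t
\leq2\Big(\frac{3}{L^2}\Big)^t\kappa L^{-(i-1)t}
\leq\frac{\kappa q^{i-1}}{4}.
\]
Altogether, $\rho_i<\frac34\kappa q^{i-1}\leq\kappa q^i$.
This contradiction proves the claim.

Now obtain $U$ from the final $X$ by replacing each tile $w\cP_h$ with $w\cP_{h-1}$.
Then $U\subseteq X$ and $r_jU\subseteq X$ for every $j$.
Since $X$ is isotropic, we have $\dim U\leq\kappa/2$ and $\tr(r_jxy)=0$ for all $x,y\in U$.
By Lemma~\ref{lem.growth}, the claim, and~\eqref{eq.series},
\[
\dim X-\dim U
\leq\sum_{i=1}^I\frac{tv_i}{h_i}
\leq\frac{\kappa q^I}{2}\cdot t\sum_{j=1}^I(qL)^{-j}
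\leq\frac{\kappa q^I}{10}.
\]
Since $\dim X\geq(\kappa-\kappa q^I)/2$, it follows that $\dim U\geq\kappa/2-\kappa q^I$.
Finally, $I>(\log_L\kappa)/t-3$ and $2^{t+1}t\ln(8t)\leq9^t$, and so
\[
q^I
\leq q^{-3}\exp\Big(-\frac{\ln\kappa}{2^{t+1}t\ln(8t)}\Big)
\leq3\kappa^{-9^{-t}}.
\qedhere
\]
\end{proof}

\end{document}
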